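# Condensed Interior-Point Methods on Singular Arcs: An Order Barrier and the Sharp Convexification Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condensed-space method HyKKT needs a parameter $\gamma$ for which $K_\gamma=W+\gamma G^\top G$ is positive definite. Singular arcs in optimal control have been blamed for making this threshold very large. We study its dependence on the mesh size $h$ for Runge–Kutta transcriptions of smooth control-affine problems, with uniform meshes, a fixed horizon, and no terminal or state constraints.

First, every consistent Runge–Kutta method with one free control per stage turns some strictly convex singular problem into a program with $\Theta(1/h)$ directions of negative curvature. No $\gamma$ works for that program. For $s$-stage collocation of order $p$ with controls of degree $d\le s-1$, the threshold is finite on fine meshes for all linear-quadratic problems with a coercive singular arc of order $q$ if and only if $p\ge 2(d+q)+1$.

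Second, under this order condition and for $d\ge 2q-2$, nonlinear problems with a coercive, totally singular solution have discrete local minimizers whose controls converge in $L^2$ at the rate $h^{d+1}$. At these minimizers the threshold is $O(h^{1-2q})$. This is sharp whenever the mixed derivative $H_{xu}$ of the Hamiltonian does not vanish along the whole arc.

Third, for scalar bang–singular controls with quadratic growth, piecewise constant controls and any method of order at least three give convergence and a threshold $O(1/h)$. In both settings, HyKKT then has a mesh-independent conjugate gradient rate.

## 1 Introduction

Sparse Cholesky factorization runs well on GPUs, while factorizations with numerical pivoting do not. Condensed-space interior-point methods therefore replace the indefinite KKT matrix by a positive definite one. HyKKT [12, 21] factorizes $K_\gamma=W+\gamma G^\top G$, where $W$ is the Hessian of the Lagrangian and $G$ is the Jacobian of the equality constraints. It then applies the conjugate gradient method (CG) to $S_\gamma=GK_\gamma^{-1}G^\top$.

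Pacaud, Shin, Montoison, Schanen and Anitescu [19] solve large power flow problems with $\gamma=10^7$, but need $\gamma=10^{12}$ for Goddard's rocket problem. They attribute this to its singular arc, which makes the reduced Hessian nearly singular. They also quote a bound of Gould and Simoncini [13] on the threshold, whose leading term is
$$
\frac{\|W\|^2}{\sigma_{\min}(G)^2\,\lambda^Z_{\min}},\tag{1}
$$
where $\lambda^Z_{\min}$ is the smallest eigenvalue of the reduced Hessian.

This raises two questions. Does any $\gamma$ work on a fine mesh, and if so, how fast must it grow? The first asks whether the discretization inherits second-order sufficiency, so it concerns every nonlinear programming solver.

**Direct transcription.** Hager [14] proved convergence of Runge–Kutta transcriptions when the second variation is coercive in $L^2$. This never holds on a singular arc. Error bounds are also known for bang-bang controls; see for example [1]. For singular arcs, the closest result we know is due to Felgenhauer [10]. She proves first-order $L^1$ convergence for bang-singular-bang controls in the semilinear case, where the control field does not depend on the state.

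**Singular arcs.** Goh [11] and Dmitruk [9] formulated the second-order conditions in terms of the primitive of the control variation. Aronna et al. [2] treat bang–singular extremals. Collocation often produces oscillating controls on singular arcs, an effect called ringing. Proposed remedies include adapted meshes with low-degree controls [4], integral penalties and integrated residuals [18, 20], and costate augmentation [17]. To our knowledge, no sharp condition was known under which an unmodified transcription preserves second-order sufficiency.

**Invariants of Runge–Kutta methods.** Cooper [7] gave the condition for preserving quadratic invariants. Calvo, Iserles and Zanna [3] showed that no method preserves all cubic invariants. Our obstruction is of the same kind and involves the single cubic function $ty^2$.

### 1.1 Contributions

Below, $p$ is the order of the method, $d$ the degree of the controls, and $q$ the order of the arc in the sense of Assumption 1.

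1. **An order barrier.** Every consistent method with free stage controls has an infinite threshold on some strictly convex singular problem (Theorem 3). For collocation with $d\le s-1$ on linear-quadratic problems, the exact requirement is $p\ge2(d+q)+1$ (Corollary 9). For $q=1$, standard Gauss collocation misses it by one order. Lowering the control degree by one repairs both Gauss and Radau methods with $s\ge2$.
2. **Convergence.** Under this order condition, nonlinear problems satisfying Assumption 1 have discrete local minimizers with control error $O(h^{d+1})$, provided $d\ge2q-2$ (Theorem 8). The last restriction is void for $q=1$.
3. **The threshold.** At these minimizers, if $H_{xu}\not\equiv0$, the threshold is $\Theta(h^{1-2q})$. The best condition number of $K_\gamma$ under diagonal scaling is $\Theta(h^{2-4q})$ (Theorem 11).
4. **Control bounds.** For scalar bang–singular controls with quadratic growth, $d=0$ and $p\ge3$, we prove convergence and a threshold $O(1/h)$ (Theorem 13).

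The positive results concern the matrices at the discrete solution and exclude terminal and state constraints. We do not claim to account for the particular value $10^{12}$ in [19].

### 1.2 Notations

The norm $\|\cdot\|$ is Euclidean, $\kappa_2$ is the spectral condition number, and $\mathbf 1$ is the vector of ones. The constants in $O$, $\Omega$, $\Theta$, $\lesssim$ and $\asymp$ may depend on the problem and the scheme, but not on $h$.

For a function $v$ on $[0,1]$, $\|v\|_0$ is its $L^2$ norm and
$$\|v\|_{-j}=\sup\Big\{\int_0^1 v^\top\psi\,dt:\ \|\psi\|_{H^j}\le1\Big\}.$$
Let $y=y_1,y_2,\dots$ be the iterated primitives of $v$ that vanish at $0$. Integration by parts gives
$$
\|v\|_{-q}^2\asymp\|y_q\|_0^2+\sum_{l=1}^q|y_l(1)|^2.\tag{2}
$$

## 2 Direct transcription of singular control problems

### 2.1 Problem formulation and second-order conditions

We consider
$$
\min_u\ J(u)=\varphi(x(1))+\int_0^1\ell(t,x,u)\,dt,\qquad \dot x=f(t,x,u),\quad x(0)=x_0.\tag{3}
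$$
The data are $C^\infty$, and $f$ and $\ell$ are affine in $u\in\mathbb R^{n_u}$. The Hamiltonian is $H=\ell+\lambda^\top f$. The costate solves $\dot\lambda=-H_x$ with $\lambda(1)=\nabla\varphi(x(1))$. Note that $H_{uu}=0$, and that $f_u$ and $H_{xu}$ do not contain $u$.

The problem is *linear-quadratic* (LQ) if $f$ is affine in $(x,u)$ and $\ell,\varphi$ have degree at most two in $(x,u)$.

**Assumption 1 (coercive singular arc of order $q\ge1$).** A smooth control $\bar u$ has a trajectory on $[0,1]$ along which $H_u=0$. For some $\alpha>0$ and all $v\in L^2$,
$$
\alpha\|v\|_{-q}^2\le J''(\bar u)[v,v]\le\alpha^{-1}\|v\|_{-q}^2.\tag{4}
$$

For $q=1$ this is the second-order condition of [9, 11].

### 2.2 The discrete KKT system

Let $(A,b)$ be an $s$-stage Runge–Kutta tableau with $b^\top\mathbf 1=1$ and $c=A\mathbf 1$. Put $h=1/N$, $t_k=kh$ and $t_{ki}=t_k+c_ih$. The transcription minimizes $\varphi(x_N)+h\sum_{k,i}b_i\ell_{ki}$ subject to
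$$
x_k+h\sum_ja_{ij}f_{kj}-X_{ki}=0,\qquad x_k+h\sum_jb_jf_{kj}-x_{k+1}=0,\tag{5}
$$
where $f_{kj}$ and $\ell_{kj}$ are evaluated at $(t_{kj},X_{kj},U_{kj})$. A *scheme* is a tableau together with one of the following choices.

- **Free stage controls.** The $U_{ki}$ are independent variables.
- **Controls of degree $d$.** Here $U_{ki}$ is the value at $t_{ki}$ of the $k$th piece of a function $u\in\mathcal U_h$. The space $\mathcal U_h$ consists of all piecewise polynomials of degree at most $d$ or, for $d\ge1$, only of the continuous ones. The variables are the values of $u$ at $d+1$ fixed reference points per cell, including the endpoints in the continuous case.

Our estimates concern trajectories in a fixed compact set, so we may cut off the data in $x$ outside that set. For bounded controls and small $h$, (5) then determines the states and defines a reduced cost $J_h$.

Give the two constraints in (5) the multipliers $\nu_{ki}$ and $\lambda_{k+1}$. We always choose them so that the Lagrangian is stationary in the states:
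$$
\nu_{kj}=h\nabla_x\Big(b_j\ell+\big(b_j\lambda_{k+1}+\textstyle\sum_ia_{ij}\nu_{ki}\big)^\top f\Big)_{kj},\qquad
\lambda_k=\lambda_{k+1}+\sum_i\nu_{ki},\qquad \lambda_N=\nabla\varphi(x_N).\tag{6}
$$
For bounded controls, Gronwall's inequality gives $\lambda_k=O(1)$. The quantities $\nu_{ki}$, $\lambda_{k+1}-\lambda_k$, $x_{k+1}-x_k$ and $X_{ki}-x_k$ are all $O(h)$. Hence, for a variation $z=(\delta x,\delta X,\delta U)$,
$$
z^\top Wz=\delta x_N^\top\nabla^2\varphi\,\delta x_N+h\sum_{k,j}\big(\delta X_{kj}^\top Q_{kj}\delta X_{kj}+2\,\delta X_{kj}^\top P_{kj}\delta U_{kj}\big).\tag{7}
$$
Here $Q_{kj}=O(1)$ and $P_{kj}=b_jP_k+O(h)$, with $P_k=H_{xu}(t_k,x_k,\lambda_{k+1})$. Both $P_k$ and $F_k=f_u(t_k,x_k)$ change by $O(h)$ from one cell to the next.

Let $G$ be the Jacobian of (5), scaled as written. Its state block is invertible. For a control variation $v$, let $Zv$ be the vector in $\operatorname{Ker}G$ with control part $v$. Then $(Zv)^\top W(Zv)=J_h''[v,v]$.

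The *convexification threshold* is
$$\gamma_h=\inf\{\gamma\ge0:\ K_\gamma\succ0\}.$$
By Debreu's theorem [8], it is finite if and only if $J_h''$ is positive definite.

## 3 Transcriptions that cannot be convexified

Adding a total derivative to the running cost does not change a control problem, provided the terminal cost compensates for it. It does change the transcription. We show that this change can exceed the weak curvature in (4).

### 3.1 A discrete test

Consider the chain $\dot y_1=u$, $\dot y_{l+1}=y_l$ for $l<q$, started at zero, with cost
$$
\sum_{l=1}^qy_l(1)^2+\int_0^1y_q^2\,dt+\Big[\int_0^1(\dot\rho\,y_1^2+2\rho\,y_1u)\,dt-\rho(1)y_1(1)^2\Big].\tag{8}
$$
The bracket vanishes for every smooth $\rho$. By (2), this LQ problem is strictly convex and satisfies Assumption 1 with $\bar u=0$.

We say that a scheme *fails at order $q$* if there are an integer $r$ and an LQ problem, satisfying Assumption 1 with $\bar u=0$, with the following property. On every mesh, each block of $r$ consecutive cells supports a direction of negative curvature of $J_h$ whose state variations vanish at the ends of the block and outside it.

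Directions from disjoint blocks are $W$-orthogonal. Failure therefore has two consequences.

- The reduced Hessian has at least $\lfloor N/r\rfloor$ negative eigenvalues, so $\gamma_h=\infty$ for $N\ge r$.
- If the bounds $|U_{ki}|\le1$ are added, every discrete local minimizer has an active bound in every block, although the exact solution is zero.

To test for failure, we work on the unit mesh $\mathbb Z$. A *pattern* is a finitely supported scalar control $V=(V_{ki})$, allowed by the scheme, with $\sum_kb^\top V_k=0$. The stage values of its discrete primitive are
$$Y_k=\Big(\sum_{l<k}b^\top V_l\Big)\mathbf 1+AV_k .$$
Define
$$
I_j(V)=\sum_{k,i}b_i\big(j(k+c_i)^{j-1}Y_{ki}^2+2(k+c_i)^jY_{ki}V_{ki}\big),\tag{9}
$$
with the first term absent for $j=0$. This is the value that the scheme assigns to $\int(t^jy^2)'\,dt=0$.

**Lemma 2.** *If $I_j(V)\ne0$ for some pattern $V$ and some $0\le j\le2q-1$, then the scheme fails at order $q$.*

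*Proof.* Take $j$ minimal for this $V$. By the binomial theorem, every translate of $V$ has the same values of $I_0,\dots,I_j$.

We first make all $q$ states return to zero. Let $V$ occupy $r_0$ cells. At their end, the discrete state lies in the subspace $\{y_1=0\}$. One uncontrolled step multiplies the state by a matrix $R$ with $R-I$ strictly lower triangular. Thus $(R^{r_0}-I)^{q-1}$ annihilates that subspace.

Place $q$ copies of $V$ side by side, with coefficients $(-1)^l\binom{q-1}{l}$ for $l=0,\dots,q-1$. The new pattern ends in the zero state. Since $y_1$ vanishes between the copies, its values $I_0,\dots,I_j$ are those of $V$ multiplied by $\sum_l\binom{q-1}{l}^2$. Call it $V$ again.

Take $\rho(t)=Lt^j$ in (8). On the mesh $h$, any translate of $V$ has discrete cost
$$C_0h^{2q+1}+L\,I_j(V)\,h^{j+2},$$
where $C_0$ is the unit-mesh quadrature of $y_q^2$. Choose $L$ with $L\,I_j(V)<-|C_0|$. Since $j+2\le2q+1$, the cost is negative for all $h\le1$. As $J_h$ is a quadratic form, this is negative curvature. ∎

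### 3.2 The order barrier

A tableau has *stage order* at least $d+1$ if $A$ and $b$ integrate polynomials of degree $d$ exactly over $[0,c_i]$ and $[0,1]$. Its *quadrature order* is the largest $p_0$ such that
$$\mathcal E(g)=\sum_ib_ig'(c_i)-g(1)+g(0)$$
vanishes on polynomials of degree at most $p_0$. We write $B=\operatorname{diag}(b)$, $C=\operatorname{diag}(c)$ and
$$M=BA+A^\top B-bb^\top .$$

**Theorem 3.** *Let $q\ge1$.*

*(a) Every scheme with free stage controls fails at order $q$.*

*(b) A scheme with controls of degree $d$, stage order at least $d+1$ and quadrature order at most $2(d+q)$ fails at order $q$.*

*(c) A scheme with piecewise constant controls and classical order less than three fails at order one.*

*Proof.* (a) By Lemma 2, it suffices to rule out that $I_0$ and $I_1$ vanish on all patterns. Suppose they do. For $v\in\mathbb R^s$, the two-cell pattern $V=(v,-v)$ has $Y_0=Av$ and $Y_1=(b^\top v)\mathbf 1-Av$. Substitution gives
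$$I_0(V)=2v^\top Mv .$$
So $M=0$, and $M\mathbf 1=0$ gives $b^\top(A+C)=b^\top$. With these two identities,
$$I_1(V)=2v^\top\big(A^\top BA+BCA+A^\top BC-bb^\top\big)v .$$
The symmetric matrix in parentheses must vanish. Replacing $A^\top B$ by $bb^\top-BA$, we obtain
$$B\,(CA-AC-A^2)=0 .$$

If $b_j=0$ and $b_i\neq0$, then $M_{ij}=0$ forces $a_{ij}=0$. Stages of zero weight thus have no influence on the others. We delete them and assume that $B$ is invertible. Then $CA-AC=A^2$, and for every $k\ge0$,
$$\operatorname{tr}A^{k+2}=\operatorname{tr}\big(A^k(CA-AC)\big)=0 .$$
Hence $A^2$ is nilpotent, and $\operatorname{tr}A=0$. But $M_{ii}=0$ gives $a_{ii}=b_i/2$, so $\operatorname{tr}A=1/2$. This is a contradiction.

(b) By the stage order, the discrete primitive of a pattern equals its exact primitive $y$. So $I_j(V)$ is the sum of $\mathcal E$ over the pieces of $t^jy^2$. Suppose $I_0,\dots,I_{2q-1}$ vanish on all patterns. By polarization, the same sum vanishes for $t^jy\tilde y$, where $y$ and $\tilde y$ are primitives of any two patterns. We show that $\mathcal E$ then vanishes up to degree $2(d+q)+1$, contrary to the hypothesis.

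*Discontinuous controls.* The primitives are all compactly supported continuous piecewise polynomials of degree at most $d+1$. Take $y=0$ for $t\le0$ and $\tilde y=0$ for $t\ge1$. On $[0,1]$ take $y=t\,a(t)$ and $\tilde y=(1-t)\tilde a(t)$, with $\deg a,\deg\tilde a\le d$. The product is supported in one cell. Hence $\mathcal E$ vanishes on $t(1-t)g$ whenever $\deg g\le2d+2q-1$. It also vanishes on $1$ and $t$, which proves the claim.

*Continuous controls.* The primitives are now $C^1$. Take $y=t^2a(t)$ and $\tilde y=(1-t)^2\tilde a(t)$ on $[0,1]$, with $\deg a,\deg\tilde a\le d-1$. Two further quadratic pieces give each of them compact support. Thus $\mathcal E$ vanishes on $t^2(1-t)^2g$ whenever $\deg g\le2d+2q-3$. Since $d\ge1$, it also vanishes on $1,t,t^2$. These polynomials span a hyperplane, so up to degree $2(d+q)+1$,
$$\mathcal E(g)=\beta\,\big(g'(0)+g'(1)-2g(1)+2g(0)\big)$$
for some $\beta$. It follows that $I_1=2\beta\sum_k(ty^2)'(k)$. Take the quadratic spline supported on $[0,3]$ with $y(1)=y(2)=1$ and $y'(1)=-y'(2)=2$. It gives $I_1=-4\beta$, so $\beta=0$.

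(c) Every tableau has stage order at least one. By (b), we may assume $b^\top c=1/2$ and $\sum_i b_ic_i^2=1/3$. Since the order is less than three, $\beta=b^\top Ac-1/6\ne0$. Take $\dot y_1=u$, $\dot y_2=y_1$ and the cost
$$y_1(1)^2+\int_0^1y_1^2\,dt+L\Big[\int_0^1(uy_2+y_1^2)\,dt-y_1(1)y_2(1)\Big].$$
The bracket vanishes, so Assumption 1 holds with $q=1$. The scheme computes the nodal states and $\int y_1^2$ exactly. Its error in $\int uy_2$ is $\beta h^3u_k^2$ on cell $k$. The control $(1,-2,1)$ returns both states to zero and has discrete cost $h^3(1+6L\beta)$. Choose $L=-1/\beta$. ∎

### 3.3 A sign test for a given problem

When $M\ne0$, negative curvature is not confined to special examples.

**Proposition 4.** *Transcribe any problem (3) with free stage controls. Consider feasible points with bounded controls whose $x_k$ and $\lambda_k$ converge uniformly to continuous functions as $h\to0$. Suppose that along the limit, for some $t_*$, $a\in\mathbb R^{n_u}$ and $v\in\mathbb R^s$,*
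$$\big(a^\top f_u^\top H_{xu}\,a\big)(t_*)\cdot v^\top Mv<0 .$$
*Then the reduced Hessian has $\Theta(1/h)$ negative eigenvalues.*

*Proof.* Group the cells of a small fixed interval around $t_*$ into adjacent pairs. On pair $l$, apply the pattern $(v,-v)$ multiplied by $\theta_la$. Put $\Delta=h^2\sum_l|\theta_l|\lesssim h^{3/2}\|\theta\|$.

The weighted sum of the pattern is zero, and $f_u$ varies by $O(h)$ over a pair. Crossing pair $l$ therefore changes $\delta x$ by $O(h|\delta x|+h^2|\theta_l|)$. Thus the state variation is $O(\Delta)$ at the ends of all pairs and outside them. Inside the pair starting at node $k_l$,
$$\delta X_{kj}=\delta x_{k_l}+h\theta_lY_{k-k_l,j}F_{k_l}a+O(h\Delta+h^2|\theta_l|).$$
The sum of $hP_{kj}\delta U_{kj}$ over this pair is $O(h^2|\theta_l|)$. Substituting in (7) and using $I_0=2v^\top Mv$, we get
$$z^\top Wz=2h^2\,v^\top Mv\sum_l\theta_l^2\,a^\top F_{k_l}^\top P_{k_l}a+O(h^3\|\theta\|^2).$$
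For small $h$ this form is negative definite in $\theta$. ∎

### 3.4 Discussion

An $s$-stage collocation method has stage order $s$, and its order equals its quadrature order, which is at most $2s$ [15]. Theorem 3 therefore covers the usual Euler, midpoint, trapezoidal, Hermite–Simpson, Gauss, Radau and Lobatto transcriptions.

Radau IIA methods have $M\succeq0$ and $M\ne0$ [15]. In Goddard's problem, with mass $m$, exhaust speed $c_e$ and velocity costate $\lambda_v$, one finds
$$f_u^\top H_{xu}=\frac{\lambda_v}{c_em^2}.$$
This is negative wherever extra speed lowers the cost. Proposition 4 then applies to Radau IIA collocation of every order, along any sequence as in its statement. A fixed number of terminal constraints, with bounded multipliers, removes only a fixed number of the negative eigenvalues.

## 4 Convergence above the order barrier

We now use controls of degree $d$ and any tableau of classical order $p$. The argument follows the treatment of quadrature errors in finite element analysis [5], carried out in the norm $\|\cdot\|_{-q}$.

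### 4.1 Three estimates

**Lemma 5.** *For $v\in\mathcal U_h$ and each fixed $j\geq 1$,*
$$
\|v\|_\infty\lesssim h^{-1/2}\|v\|_0,\qquad\|v\|_0\lesssim h^{-j}\|v\|_{-j},\qquad\|v\|_{-1}\lesssim h^{1-q}\|v\|_{-q}.\tag{10}
$$

*Proof.* The first bound is norm equivalence for polynomials on a cell.

For the second, test with $\psi=v\cdot\big((t-t_k)(t_{k+1}-t)/h^2\big)^j$ on cell $k$. Then $\psi\in H^j$, $\|\psi\|_{H^j}\lesssim h^{-j}\|v\|_0$ and $\int v^\top\psi\gtrsim\|v\|_0^2$.

For the third, extend a function $\psi$ of unit $H^1$ norm to $\mathbb R$ and mollify it at scale $h$. The result $\psi_h$ satisfies $\|\psi-\psi_h\|_0\lesssim h$ and $\|\psi_h\|_{H^q}\lesssim h^{1-q}$. Hence $\|v\|_{-1}\lesssim h\|v\|_0+h^{1-q}\|v\|_{-q}$, and the second bound concludes. ∎

**Lemma 6.** *Let $u,v\in\mathcal U_h$. If the pieces of $u$ and all their derivatives are bounded independently of $h$, then*
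$$
|(J_h-J)(u)|\lesssim h^p,\qquad|(J_h-J)'(u)v|\lesssim h^{p-d}\|v\|_{L^1},\qquad|(J_h-J)''(u)[v,v]|\lesssim h^{p-2d}\|v\|_0^2.\tag{11}
$$

*Proof.* Append the running cost to the state. Let $a_k$ be the vector of coefficients of $u$ in powers of $t-t_k$. On cell $k$ we integrate a smooth differential equation with the bounded parameter $a_k$.

The exact step and the Runge–Kutta step are smooth in $(h,t_k,x,a_k)$, and their expansions in $h$ agree to order $p$. By Taylor's formula they equal $x+h\Phi$ and $x+h(\Phi+h^p\Psi)$, with $\Phi$ and $\Psi$ smooth. Let $\mathcal J(a,\varepsilon)$ be the final cost of the recursion
$$x_{k+1}=x_k+h(\Phi+\varepsilon\Psi)(h,t_k,x_k,a_k).$$
Then $J=\mathcal J(\cdot,0)$ and $J_h=\mathcal J(\cdot,h^p)$.

Let $a'$ be the coefficient sequence of $v$, and let $D$ be the derivative in that direction. Differentiating the recursion and applying the discrete Gronwall inequality gives, in turn,
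$$|\partial_\varepsilon x_k|\lesssim1,\qquad|Dx_k|+|\partial_\varepsilon Dx_k|\lesssim h\sum_l|a_l'|,\qquad|D^2x_k|+|\partial_\varepsilon D^2x_k|\lesssim h\sum_l|a'_l|^2 .$$
The same three bounds hold for $\partial_\varepsilon\mathcal J$, $\partial_\varepsilon D\mathcal J$ and $\partial_\varepsilon D^2\mathcal J$. Integrate over $\varepsilon\in[0,h^p]$. Finally use $|a_l'|\lesssim h^{-d}\max_{[t_l,t_{l+1}]}|v|$ and norm equivalence on each cell. ∎

For a variation $v$ with primitive $y$, define
$$\hat v(t)=|y(t)|+\|v\|_{-1}.$$
By (2), $\|\hat v\|_0+\hat v(1)\lesssim\|v\|_{-1}$. The next estimate uses the affine dependence on the control: each term contains at most one variation that has not been integrated.

**Lemma 7.** *Uniformly over controls $u$ in a bounded subset of $L^\infty$,*
$$
|J'''(u)[v_1,v_2,v_3]|\lesssim\int_0^1\big(|v_1|\hat v_2\hat v_3+\hat v_1|v_2|\hat v_3+\hat v_1\hat v_2|v_3|+\hat v_1\hat v_2\hat v_3\big)\,dt.\tag{12}
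$$

*Proof.* Append the running cost to the state. Along the trajectory of $u$, both $f_u$ and $H_{xu}$ are Lipschitz in $t$. Let $\chi_i$ be the first variation of the state along $v_i$, and let $y^i$ be the primitive of $v_i$. Goh's variable $\xi=\chi_i-f_uy^i$ solves
$$\dot\xi=f_x\xi+\big(f_xf_u-\tfrac{d}{dt}f_u\big)y^i,\qquad\xi(0)=0 .$$
Hence $|\chi_i|\lesssim\hat v_i$.

Put $r_{jk}=|v_j|\hat v_k+\hat v_j|v_k|+\hat v_j\hat v_k$. Since $f_{uu}=0$, the second variations of the state satisfy
$$\|\chi_{jk}\|_\infty\lesssim\int r_{jk},\qquad|\dot\chi_{jk}|\lesssim r_{jk}+\int r_{jk}.$$
Let $\zeta_i=(\chi_i,v_i)$. With sums over the three splittings $\{i\}\cup\{j,k\}=\{1,2,3\}$,
$$J'''=\Big(\varphi'''[\chi_1,\chi_2,\chi_3]+\sum\varphi''[\chi_i,\chi_{jk}]\Big)(1)+\int\Big(H'''[\zeta_1,\zeta_2,\zeta_3]+\sum\chi_{jk}^\top(H_{xx}\chi_i+H_{xu}v_i)\Big)dt.$$
The terms with $\varphi'''$ and $H'''$ satisfy (12) directly, because $H$ is affine in $u$. In the last term, integrate $v_i$ by parts. Every term containing $\chi_{jk}$ is then bounded by a multiple of
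$$\int\hat v_ir_{jk}+\|v_i\|_{-1}\int r_{jk}\le2\int\hat v_ir_{jk}.\qquad∎$$

### 4.2 The discrete solution

**Theorem 8.** *Suppose Assumption 1 holds, $p\ge2(d+q)+1$, and $h$ is small enough.*

*(i) If $d\ge2q-2$, the transcription has a strict local minimizer $u_h$ with*
$$\|u_h-\bar u\|_0=O(h^{d+1}),\qquad\|u_h-\bar u\|_{-q}=O(h^{d+q+1}).$$
*For all $v\in\mathcal U_h$, it satisfies*
$$
\tfrac\alpha2\|v\|_{-q}^2\le J_h''(u_h)[v,v]\le\tfrac2\alpha\|v\|_{-q}^2.\tag{13}
$$

*(ii) If the problem is LQ, then for every $d\ge0$ the transcription has a unique minimizer and (13) holds.*

*Proof.* (i) Let $w$ be the $L^2$ projection of $\bar u$ on $\mathcal U_h$. Then $\|w-\bar u\|_0\lesssim h^{d+1}$. Subtracting from a test function its own projection gives $\|w-\bar u\|_{-j}\lesssim h^{d+1+j}$ for $j\le d+1$. This range includes $j=q$.

For a constant $\Lambda$ to be chosen, let
$$\mathcal B=\{u\in\mathcal U_h:\ \|u-w\|_{-q}\le\Lambda h^{d+q+1}\}.$$
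For $u\in\mathcal B$ and $\delta=u-\bar u$, Lemma 5 gives
$$
\|\delta\|_0\lesssim h^{d+1},\qquad\|\hat\delta\|_0\lesssim h^{d+2},\qquad\|\delta\|_\infty\lesssim h^{d+1/2},\qquad\|\hat\delta\|_\infty\lesssim h^{d+3/2},\tag{14}
$$
with constants depending on $\Lambda$. For the third bound, compare $u$ with the interpolant of $\bar u$. For the fourth, use $\|y\|_\infty^2\le2\|y\|_0\|\dot y\|_0$.

The derivatives of the pieces of $u$ differ from those of the interpolant by $O(h^{1/2})$. So Lemma 6 applies on $\mathcal B$ for small $h$.

*The Hessian on $\mathcal B$.* On the segment from $\bar u$ to $u$, the bounds (12), (14) and (10) give
$$|J'''[\delta,v,v]|\lesssim h^{d+1/2}\|v\|_{-1}^2+h^{d+3/2}\|v\|_0\|v\|_{-1}\lesssim h^{d+5/2-2q}\|v\|_{-q}^2\le h^{1/2}\|v\|_{-q}^2 .$$
By (11) and (10),
$$|(J_h-J)''(u)[v,v]|\lesssim h^{p-2d-2q}\|v\|_{-q}^2\le h\|v\|_{-q}^2 .$$
Together with (4), these show that the bounds in (13) hold at every $u\in\mathcal B$ when $h$ is small.

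*The gradient at $w$.* Take $\delta=w-\bar u$ and recall that $J'(\bar u)=0$. By Taylor's formula, $J_h'(w)v$ is the sum of three terms, which are controlled by
$$
\begin{aligned}
|J''(\bar u)[\delta,v]|&\lesssim h^{d+q+1}\|v\|_{-q},\\
|J'''[\delta,\delta,v]|&\lesssim h^{2d+5/2}\|v\|_{-1}+h^{2d+7/2}\|v\|_0\lesssim h^{2d+7/2-q}\|v\|_{-q},\\
|(J_h-J)'(w)v|&\lesssim h^{p-d-q}\|v\|_{-q}.
\end{aligned}
$$
All three final exponents are at least $d+q+1$. Thus $|J_h'(w)v|\le C_1h^{d+q+1}\|v\|_{-q}$, with $C_1$ independent of $\Lambda$.

Choose $\Lambda>4C_1/\alpha$. Then $J_h>J_h(w)$ on the boundary of $\mathcal B$. The strictly convex function $J_h|_{\mathcal B}$ therefore has an interior minimizer $u_h$, which has the stated properties.

(ii) Both $J''$ and $J_h''$ are constant. Apply (11) at the interpolant of $\bar u$, and use (10) and (4) as above. ∎

**Corollary 9.** *Consider $s$-stage collocation of order $p$, with continuous or discontinuous controls of degree $d\le s-1$. The threshold $\gamma_h$ is finite for all small $h$, on every LQ problem satisfying Assumption 1, if and only if*
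$$p\ge2(d+q)+1 .$$
*For $d=0$ and $q=1$, the same equivalence holds for every tableau.*

*Proof.* Sufficiency is Theorem 8(ii). Necessity is Theorem 3(b) and (c). ∎

For Gauss and Radau collocation the condition reads $d\le s-1-q$. For Lobatto collocation it reads $d\le s-2-q$.

## 5 Conditioning of the condensed KKT system

### 5.1 Coupling between controls and defects

Let $Te$ be the solution of $Gz=e$ whose control part is zero. Every variation splits uniquely as
$$z=Zv+Te,\qquad e=Gz .$$
The threshold depends on how $W$ couples these two parts. A discrete version of Goh's transformation shows that the coupling involves only the weak norm $\|v\|_{-1}$.

**Proposition 10.** *Let $p\ge d+1$. At feasible points with bounded controls,*
$$
|(Zv)^\top W(Te)|\lesssim h^{-1/2}\|v\|_{-1}\|e\|,\qquad|(Te)^\top W(Te)|\lesssim h^{-1}\|e\|^2.\tag{15}
$$

*Proof.* Let $V_{kj}$ be the stage values of $v$, let $y$ be its primitive, and put $\omega_k=\max_{[t_k,t_{k+1}]}|y|$. Since $y$ is a polynomial on each cell,
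$$h\sum_k\omega_k^2\lesssim\|y\|_0^2,\qquad h|V_{kj}|\lesssim\omega_k,\qquad h\sum_jb_jV_{kj}=y(t_{k+1})-y(t_k).$$

*The part $Zv$.* Linearizing (5) gives
$$
\begin{aligned}
\delta X_{kj}&=\delta x_k+O(h|\delta x_k|+\omega_k),\\
\delta x_{k+1}&=\delta x_k+F_k\big(y(t_{k+1})-y(t_k)\big)+O(h|\delta x_k|+h\omega_k).
\end{aligned}
$$
So $\xi_k=\delta x_k-F_ky(t_k)$ satisfies $\xi_{k+1}=\xi_k+O(h|\xi_k|+h\omega_k)$. By Gronwall's inequality,
$$
|\xi_k|\lesssim h\sum_l\omega_l,\qquad|\delta x_k|+|\delta X_{kj}|\lesssim\omega_k+\|v\|_{-1},\qquad|\delta x_N|\lesssim\|v\|_{-1}.\tag{16}
$$

*The part $Te$.* Let $E_k$ and $E_{kj}$ be its nodal and stage components, and let $E_*$ be their largest norm. Let $e_k$ be the block of $e$ for cell $k$. Gronwall's inequality gives
$$E_*\lesssim\sum_k|e_k|\le h^{-1/2}\|e\| .$$
With (7), this proves the second bound in (15). Moreover, with $\theta_k=hE_*+|e_k|$,
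$$|E_{kj}-E_k|+|E_{k+1}-E_k|\lesssim\theta_k,\qquad\sum_k\theta_k^2\lesssim\|e\|^2 .$$

*The coupling.* By (16), the terminal term and the $Q$ terms in (7) contribute $O(\|v\|_{-1}E_*)$. Set $P_N=P_{N-1}$. Summation by parts turns the remaining term into
$$
\begin{aligned}
h\sum_{k,j}E_{kj}^\top P_{kj}V_{kj}&=\sum_kE_k^\top P_k\big(y(t_{k+1})-y(t_k)\big)+O\Big(\sum_k\theta_k\omega_k\Big)\\
&=E_N^\top P_Ny(1)+O\Big(\sum_k\theta_k\omega_k\Big).
\end{aligned}
$$
By the Cauchy–Schwarz inequality, this is $O(h^{-1/2}\|v\|_{-1}\|e\|)$. ∎

### 5.2 The convexification threshold

The accuracy of a Cholesky factorization is governed by the condition number after diagonal scaling [16, Chapter 10]. For $K\succ0$ we therefore define
$$\kappa_*(K)=\inf\{\kappa_2(DKD):\ D\text{ positive diagonal}\}.$$

**Theorem 11 (Properties of $K_\gamma$).** *In either case of Theorem 8, evaluate $W$ and $G$ at the discrete solution. There is a constant $\Gamma$ such that the following hold for small $h$.*

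*(i) If $\gamma\ge\Gamma h^{1-2q}$, then $K_\gamma\succ0$ and $\kappa_2(S_\gamma)\le3$.*

*(ii) For the same values of $\gamma$, $\kappa_*(K_\gamma)=O(\gamma h^{1-2q})$.*

*(iii) Suppose $H_{xu}$ does not vanish identically along the arc. Then $\gamma_h=\Theta(h^{1-2q})$, and $\kappa_*(K_\gamma)=\Omega(\gamma h^{1-2q})$ whenever $K_\gamma\succ0$. In particular,*
$$\inf_{\gamma>\gamma_h}\kappa_*(K_\gamma)=\Theta(h^{2-4q}).$$

*Proof.* In the LQ case $W$ and $G$ are constant, so we may evaluate them at the point generated by the interpolant of $\bar u$. In both cases the controls then converge uniformly to $\bar u$. By (5), (6) and Gronwall's inequality, $x_k$ and $\lambda_k$ converge uniformly as well.

(i) By (15) and (10), the coupling is $O(h^{1/2-q}\|v\|_{-q}\|e\|)$. Take $\Gamma$ large. Then (13) and Young's inequality give
$$
z^\top K_\gamma z\ge\tfrac\alpha4\|v\|_{-q}^2+\tfrac\gamma2\|e\|^2,\qquad(Te)^\top K_\gamma(Te)\le\tfrac{3\gamma}2\|e\|^2.\tag{17}
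$$
So $K_\gamma\succ0$. Since
$$e^\top S_\gamma^{-1}e=\min\{z^\top K_\gamma z:\ Gz=e\},$$
the eigenvalues of $S_\gamma^{-1}$ lie in $[\gamma/2,3\gamma/2]$.

(ii) Let $\tilde z$ be $z$ with its control coordinates multiplied by $h$. In these coordinates, $W$ and $G$ have norm $O(1)$, so $z^\top K_\gamma z\lesssim\gamma\|\tilde z\|^2$. By (16), the bound on $E_*$, (10) and (17),
$$\|\tilde z\|^2\lesssim h^{-1}\|v\|_{-1}^2+h^{-2}\|e\|^2\lesssim h^{1-2q}\,z^\top K_\gamma z .$$

(iii) Choose $a\in\mathbb R^{n_u}$ and an open interval on which $H_{xu}a\neq0$. The vector $f_ua$ cannot vanish throughout this interval. Otherwise a variation along $a$ supported there would leave the state unchanged and violate (4). Fix a time $t_*$ at which both vectors are nonzero.

Near $t_*$, place $q+1$ B-splines of degree $d$ and unit height side by side, with coefficients $(-1)^l\binom ql a$. The resulting $v\in\mathcal U_h$ is supported on $O(1)$ cells and is orthogonal to polynomials of degree less than $q$. By (2) and (13), $z=Zv$ satisfies
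$$z^\top K_\gamma z\lesssim h^{2q+1}\qquad\text{for every }\gamma .$$
By (16), its state components are $O(h)$.

The quadrature integrates a B-spline exactly, so at some stage $b_jV_{kj}$ is a fixed nonzero multiple of $a$. Let $z'$ be the coordinate vector of a component of $X_{kj}$ in which $H_{xu}(t_*)a$ is nonzero. By (7),
$$|z'^\top K_\gamma z|=|z'^\top Wz|\gtrsim h,\qquad z'^\top K_\gamma z'\lesssim h+\gamma .$$
If $K_\gamma\succ0$, the Cauchy–Schwarz inequality gives $h^2\lesssim h^{2q+1}(h+\gamma)$. Thus $\gamma\gtrsim h^{1-2q}$.

Finally, let $t_k$ be the right end of the first B-spline. By (16), $\delta x_k=F_ky(t_k)+O(h^2)$. So $z$ has a coordinate $z_i$, belonging to $x_k$, with $|z_i|\gtrsim h$. For this coordinate,
$$(K_\gamma)_{ii}\ge\gamma,\qquad(K_\gamma^{-1})_{ii}\ge\frac{z_i^2}{z^\top K_\gamma z}\gtrsim h^{1-2q}.$$
The product of these two entries is invariant under diagonal scaling and is a lower bound for $\kappa_2$. ∎

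### 5.3 Control bounds and bang–singular arcs

A singular arc is usually entered from an arc on which the control is at a bound. We now take a scalar control with $|u|\le1$. Let $\sigma=H_u$ be the switching function along $\bar u$, and let $\Sigma=\{t:\sigma(t)=0\}$.

**Assumption 12.** The admissible control $\bar u$ satisfies the following.

- It has bounded variation.
- The set $\Sigma$ is a finite union of closed intervals of positive length.
- We have $|\bar u|<1$ almost everywhere on $\Sigma$, and $\bar u=-\operatorname{sign}\sigma$ outside $\Sigma$.
- For some $\alpha,\varepsilon_0>0$, every admissible $u$ with $\|u-\bar u\|_{L^1}\le\varepsilon_0$ satisfies $J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_{-1}^2$.

Growth of this kind is derived from second-order conditions in [2].

With bounds, the condensed matrix is $K_\gamma=W+D_s+\gamma G^\top G$. The barrier term $D_s\succeq0$ is diagonal and acts on the controls. As the interior-point method converges, its entries tend to infinity at bounds with nonzero multipliers.

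**Theorem 13.** *Suppose Assumption 12 holds, $d=0$ and $p\ge3$. Let $u_h$ minimize $J_h$ over the admissible $u\in\mathcal U_h$ with $\|u-\bar u\|_{L^1}\le\varepsilon_0$. The following hold for small $h$.*

*(i) The control $u_h$ is a local minimizer of the transcription, and*
$$\|u_h-\bar u\|_{-1}=O(h^{3/2}),\qquad\|u_h-\bar u\|_0=O(h^{1/2}).$$

*(ii) There is a constant $\Gamma$ with the following property. If $\gamma\ge\Gamma/h$ and the entries of $D_s$ are at least $\Gamma h$ at all bounds with nonzero multipliers, then $K_\gamma\succ0$ and $\kappa_2(S_\gamma)\le3$ at $u_h$.*

*Proof.* We first recall Goh's form of the second variation at an arbitrary admissible $u$. Write $F=f_u$, $P=H_{xu}$ and $F_1=f_xF-\dot F$. Let $\dot\xi=f_x\xi+F_1y$ with $\xi(0)=0$. Substituting $\delta x=\xi+Fy$ and integrating by parts gives
$$
J''(u)[v,v]=\int_0^1\big(Ry^2+2yR_1^\top\xi+\xi^\top H_{xx}\xi\big)dt+\big(\delta x^\top\nabla^2\varphi\,\delta x+2yP^\top\xi+y^2P^\top F\big)(1),\tag{18}
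$$
where
$$R=F^\top H_{xx}F-2P^\top F_1-\tfrac d{dt}(P^\top F),\qquad R_1=H_{xx}F-\dot P-f_x^\top P .$$

The control cancels in $F_1$. Its coefficient in both $F^\top H_{xx}F$ and $\frac d{dt}(P^\top F)$ is $F^\top H_{xxu}F$. So $R$ is a smooth function of $(t,x,\lambda)$ alone. The other coefficients are affine in $u$, and $\|\xi\|_\infty\lesssim\|y\|_0$. Consequently $J''(u)$ is uniformly bounded as a form in $\|\cdot\|_{-1}$. It converges to $J''(\bar u)$ in the corresponding operator norm when $u\to\bar u$ in $L^2$.

The control also cancels in $\dot\sigma$, so $\dot\sigma$ is Lipschitz.

(i) Let $w$ consist of the cell averages of $\bar u$, and put $\delta=w-\bar u$. The control $w$ is admissible. On each cell, $|\delta|$ is at most the variation of $\bar u$ there, and the primitive of $\delta$ vanishes at the nodes. Hence $\|\delta\|_0^2\lesssim h$ and $\|\delta\|_{-1}^2\lesssim h^3$.

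The product $\sigma\delta$ vanishes except on the $O(1)$ cells that contain an endpoint of $\Sigma$. On those cells $|\sigma|\lesssim h^2$. Taylor's formula gives $J(w)\le J(\bar u)+O(h^3)$. By Lemma 6,
$$\alpha\|u_h-\bar u\|_{-1}^2\le J(u_h)-J(\bar u)\le J_h(w)-J(\bar u)+O(h^3)=O(h^3).$$
Applying (10) to $u_h-w$ gives the $L^2$ bound. The $L^1$ restriction is therefore inactive for small $h$.

(ii) Let $\mathcal A_h$ be the union of the cells with a nonzero bound multiplier. By (11), the multiplier of a cell is, up to sign, the integral of $H_u$ along $u_h$ over that cell plus $O(h^4)$. This function $H_u$ converges uniformly to $\sigma$. So every compact subset of $[0,1]\setminus\Sigma$ lies in $\mathcal A_h$ for small $h$.

Apply the growth condition to bounded variations supported where $|\bar u|\le1-\varepsilon$, and let $\varepsilon\to0$. By density, $J''(\bar u)$ is coercive in $\|\cdot\|_{-1}$ on variations supported in $\Sigma$. Concentrating $y$ near a point in (18) then shows that $R>0$ on $\Sigma$. By continuity, $R$ is bounded below by a positive constant near $\Sigma$.

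We claim that for some $\Gamma_0$ and all small $h$,
$$
J''(u_h)[v,v]+\Gamma_0\int_{\mathcal A_h}v^2\,dt\ge\Gamma_0^{-1}\|v\|_{-1}^2\qquad(v\in L^2).\tag{19}
$$
We use the usual weak compactness argument for such forms, as in [2]. If (19) fails, there are $h_n\to0$ and $v_n$, with primitives $y^n$, such that
$$\|y^n\|_0^2+y^n(1)^2=1,\qquad\int_{\mathcal A_{h_n}}v_n^2\to0,\qquad\limsup J''(\bar u)[v_n,v_n]\le0 .$$
Pass to a subsequence with $y^n\rightharpoonup y$ and $y^n(1)\to\zeta$.

On compact subsets of $[0,1]\setminus\Sigma$ the convergence is uniform, and $y$ is constant on each component. It equals $0$ on a component containing $0$, and $\zeta$ on a component containing $1$. On each interval of $\Sigma$, we can approximate $y$ in $L^2$ by smooth functions with prescribed end values. Thus $(y,\zeta)$ is a strong limit of pairs that come from variations supported in $\Sigma$.

The form (18) at $\bar u$ extends continuously to such pairs; call the extension $\mathcal Q$. Then $\mathcal Q(y,\zeta)\ge c_0(\|y\|_0^2+\zeta^2)$ for some $c_0>0$. The map $y\mapsto\xi$ is compact from $L^2$ to $C[0,1]$. After decreasing $c_0$ if necessary,
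$$
\begin{aligned}
J''(\bar u)[v_n,v_n]&=\mathcal Q(y,\zeta)+\int R\,(y^n-y)^2\,dt+o(1)\\
&\ge c_0\big(\|y\|_0^2+\zeta^2+\|y^n-y\|_0^2\big)+o(1)=c_0+o(1).
\end{aligned}
$$
This contradiction proves (19).

By (11) and (10), replacing $J''$ by $J_h''$ on $\mathcal U_h$ costs $O(h)\|v\|_{-1}^2$. For $\Gamma\ge\Gamma_0$, the matrix $D_s$ dominates the integral term in (19). Hence
$$(Zv)^\top(W+D_s)(Zv)\gtrsim\|v\|_{-1}^2 .$$
Since $D_sTe=0$, the bounds (15) also hold for $W+D_s$. The proof of Theorem 11(i) now applies with $q=1$. ∎

### 5.4 Summary

The results have three practical consequences.

1. **First-order arcs are mild.** With an admissible scheme, $\gamma=\Theta(N)$ gives a scaled condition number $O(N^2)$, as for a discrete Laplacian. The CG convergence rate is then independent of the mesh.
2. **The general bound is pessimistic.** In Theorem 11(iii), $\|W\|=\Omega(h)$ and $\lambda^Z_{\min}=O(h^{2q+1})$. Testing $G^\top$ on smooth nodal multipliers that vanish at $t=1$ gives $\sigma_{\min}(G)=O(h)$. So (1) is $\Omega(h^{-1-2q})$, which exceeds the threshold by a factor $\Omega(N^2)$.
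3. **Higher-order arcs limit the mesh.** For $q=2$ and $H_{xu}\not\equiv0$, the threshold is $\Theta(N^3)$ and the best scaled condition number is $\Theta(N^6)$. Constants aside, this reaches $10^{16}$ near $N=460$.

## 6 Conclusion

On a singular arc, the discretization decides whether any $\gamma$ makes the condensed matrix positive definite. Free stage controls can destroy second-order sufficiency, whatever the order of the method. For collocation on linear-quadratic problems, it is always preserved exactly when $p\ge2(d+q)+1$. Under that condition, and the hypotheses of Theorems 8 and 11, the controls converge and the threshold grows like $h^{1-2q}$.

We have not treated terminal or state constraints, nonuniform meshes, or iterates far from the solution. We also do not know whether the restriction $d\ge2q-2$ is needed for nonlinear problems.
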